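# The First Moment of Angles: Which Outlier Scores Are Possible, and Why the Plane Attains Them All

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first moment of angles (MOA1) of a data point is the average angle that pairs of other points subtend at it. It is a parameter-free outlier factor whose ranking, in experiments, nearly coincides with that of L1-depth. We ask which lists of $n$ numbers are the MOA1 values of $n$ distinct points. For a triangle, the answer is any three positive numbers with sum $\pi$.

We answer this question exactly, for every $n\ge3$ and every dimension. Collinear sets all give the same sorted list. The sorted lists of non-collinear sets are described by $n$ explicit linear conditions, which are the same in all dimensions $d\ge 2$. Hence every finite Euclidean data set has a *planar* counterpart with exactly the same MOA1 values. In contrast, for $n\geq4$, preserving the values of L1-depth, the second moment of angles or the variance of angles can require $n-1$ dimensions.

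The proof slides the points along rays from the origin and maximizes a concave function. In dimensions $d\ge3$, it extends to every depth that averages a symmetric, strictly unimodal function of the rank in a random projection.

## 1 Introduction

Angle-based outlier detection, introduced by Kriegel et al. [9], scores a point by the angles under which it sees the rest of the data. Pham and Pagh [12] showed that the first moment of these angles, MOA1, can be estimated for all points in near-linear time by random projections. Pham [11] related the angle spectrum to the L1-depth (L1D) of Vardi and Zhang [14]. He found that L1D, MOA1 and the second moment MOA2 rank real data almost identically, and suggested MOA1 as an outlier factor in its own right.

These works compute scores from a given data set. The scores are not free of each other, however, since every angle belongs to a triangle whose other two angles are credited to other points. This raises two questions.

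- Which lists of MOA1 values can occur? The answer determines, for instance, how many points can fall below a given threshold.
- Does high-dimensional data produce lists that low-dimensional data cannot?

The closest earlier result that we know concerns a single entry of the list. The largest possible MOA1 value of one point is given by the maximum sum of geodesic distances on a sphere. This problem goes back to Fejes Tóth [6], and Bilyk et al. [4, Theorem 3.5] describe all maximizers in all dimensions. Related realization problems have been solved for other quantities. Bertschinger et al. [3] characterized the histograms of Tukey depths of point sets in general position. Balister et al. [2] determined how many arbitrarily prescribed individual angles $n$ points can realize. Alexandrov [1] prescribed the exterior angles of a convex polytope with vertices on given rays. We are not aware of previous work on the joint range of the $n$ MOA1 values.

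In this work we determine that range, including its boundary (Theorem 4). Every list is majorized by the list of $n$ collinear points, which follows quickly from the random projection identity in [12]. The bound of Fejes Tóth is one of the resulting inequalities. Our main contribution is the converse, which plays the role that Horn's theorem [8] plays for diagonals of symmetric matrices. It shows that the closure of the range is a convex polytope, although averaging two point sets does not average their angles. It also shows that planar sets already attain the whole range.

The same method characterizes a general class of integrated depths [5,13] in dimensions $d\ge3$ (Theorem 5). As consequences, we obtain the sharp range of every MOA1 order statistic and a separation between MOA1 and the measures L1D, MOA2 and the variance of angles (VOA).

## 2 Notation and Background

Let $\mathbb S\subset\mathbb R^d$ consist of $n\ge3$ distinct points. For distinct $\boldsymbol p,\boldsymbol a,\boldsymbol b\in\mathbb S$, let $\Theta_{apb}\in[0,\pi]$ be the angle between $\boldsymbol a-\boldsymbol p$ and $\boldsymbol b-\boldsymbol p$. We write $m=\lceil n/2\rceil$, $[k]=\{1,\dots,k\}$ and $x(S)=\sum_{i\in S}x_i$.

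**Definition 1.** *The values $MOA1(\boldsymbol p)$, $MOA2(\boldsymbol p)$ and $VOA(\boldsymbol p)$ are the mean, second moment and variance of $\Theta_{apb}$ over the unordered pairs $\{\boldsymbol a,\boldsymbol b\}\subseteq\mathbb S\setminus\{\boldsymbol p\}$. The angle sum of $\boldsymbol p$ is*

$$AS(\boldsymbol p)=\frac1\pi\sum_{\{\boldsymbol a,\boldsymbol b\}}\Theta_{apb}=\frac1\pi\binom{n-1}{2}MOA1(\boldsymbol p).$$

Throughout, $\boldsymbol v$ is a standard Gaussian vector. For nonzero vectors $\boldsymbol z,\boldsymbol z'$ we have the standard identity (see [7])

$$\Pr\big[\operatorname{sign}\langle \boldsymbol z,\boldsymbol v\rangle\ne\operatorname{sign}\langle \boldsymbol z',\boldsymbol v\rangle\big]=\angle(\boldsymbol z,\boldsymbol z')/\pi. \tag{1}$$

Almost surely the projections $\langle\boldsymbol p,\boldsymbol v\rangle$, $\boldsymbol p\in\mathbb S$, are distinct. Let $\operatorname{rk}(\boldsymbol p)\in[n]$ be the position of $\boldsymbol p$ when they are sorted in decreasing order.

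**Definition 2.** *A score is a real sequence $c_1,\dots,c_n$ with $c_j=c_{n+1-j}$ and $c_1<c_2<\dots<c_m$. Its depth is $D_c(\boldsymbol p)=\mathbf E[c_{\operatorname{rk}(\boldsymbol p)}]$.*

This depth does not change when $\mathbb R^d$ is embedded in a larger Euclidean space. A point of rank $j$ separates exactly $(j-1)(n-j)$ pairs in the projection. Therefore (1) gives the identity underlying the first-moment estimator of [12]:

$$AS=D_c\qquad\text{for the angle score } c_j=(j-1)(n-j). \tag{2}$$

Up to normalization, this is a sample version of the integrated dual depth [5]. The score $c_j=\min(j,n+1-j)$ gives $n$ times the integrated rank-weighted depth [13].

## 3 Angle Sums and Their Relationship with Majorization

This section states the characterization and proves its necessary part.

### 3.1 The Characterization

Fix a score $c$. Its values in nondecreasing order form the list

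$$w=(c_1,c_1,c_2,c_2,\dots),\qquad w_i=c_{\lceil i/2\rceil}\quad(i\in[n]).$$

This is the sorted list of depths of every collinear set.

For a nondecreasing list $x\in\mathbb R^n$, let $X(k)$, $W(k)$ and $C(k)$ be the sums of the first $k$ entries of $x$, $w$ and $c$. We extend $X$ and $W$ to $[0,n]$, and $C$ to $[0,m]$, by linear interpolation. All three functions are convex, and $W(t)=2C(t/2)$.

**Definition 3.** *A nondecreasing list $x\in\mathbb R^n$ is admissible for $c$ if*

$$X(k)>W(k)\ \ (1\le k\le n-2),\qquad X(n-1)\ge W(n-1),\qquad X(n)=W(n).$$

**Theorem 4.** *Let $n\ge3$ and $d\ge2$. Numbers $x_1\le\dots\le x_n$ are the angle sums of a non-collinear set of $n$ points in $\mathbb R^d$ if and only if*

$$x_1+\dots+x_k\ \ge\ \binom k3+(n-k)\left\lfloor\frac{(k-1)^2}{4}\right\rfloor\qquad(1\le k\le n),$$

*with strict inequality for $k\le n-2$ and equality for $k=n$. Collinear sets give equality for all $k$.*

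**Theorem 5.** *Let $n\ge3$, $d\ge3$, and let $c$ be any score. A nondecreasing list is the list of depths $D_c$ of a non-collinear set of $n$ points in $\mathbb R^d$ if and only if it is admissible. For the integrated rank-weighted depth, this also holds for $d=2$.*

The condition in Theorem 4 is admissibility for the angle score. To see this, put $f(t)=t(t-2)(3n-t-2)/12$. Taking differences shows that $C(j)=f(2j)/2$ for integers $0\le j\le m$. Moreover,

$$f(s+t)=f(s)+f'(s)\,t+\frac{n-s}{4}\,t^2-\frac{t^3}{12}. \tag{3}$$

For integers $k$ we have $W(k)=C(\lceil k/2\rceil)+C(\lfloor k/2\rfloor)$, and hence

$$W(k)=f(k)+\frac{n-k}{4}\,\mathbf 1_{k\text{ odd}}=\binom k3+(n-k)\left\lfloor\frac{(k-1)^2}{4}\right\rfloor. \tag{4}$$

### 3.2 Necessity

**Lemma 6.** *For every score, the sorted list of depths of a non-collinear set is admissible.*

*Proof.* Let $T$ consist of $k$ points of smallest depth. In almost every projection, the scores of the points of $T$ sum to at least $W(k)$, and all scores sum to $W(n)$. Taking expectations gives $X(k)\ge W(k)$ and $X(n)=W(n)$.

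Suppose that $X(k)=W(k)$ for some $1\le k\le n-2$. Then, almost surely, no score in $T$ exceeds a score outside $T$. Take $\boldsymbol p\in T$ and distinct $\boldsymbol a,\boldsymbol b\notin T$. Whenever $\boldsymbol p$ projects between $\boldsymbol a$ and $\boldsymbol b$, its score exceeds one of theirs, by Definition 2. This event therefore has probability zero, and $\Theta_{apb}=0$ by (1).

Thus, for each $\boldsymbol p\in T$, the points outside $T$ lie on a line through $\boldsymbol p$. There are at least two such points, so the line does not depend on $\boldsymbol p$. Hence $\mathbb S$ is collinear, a contradiction. □

## 4 Realizing an Admissible List

Fix a score $c$ and an admissible list $x$. Put $N=n-1$ if $X(n-1)=W(n-1)$, and $N=n$ otherwise. Then

$$X(N)=W(N),\qquad X(t)>W(t)\quad\text{for all real }0<t<N. \tag{5}$$

We have $N\ge3$, because $x_2\ge x_1>w_1=w_2$.

Given unit vectors $\boldsymbol z_1,\boldsymbol z_2,\dots$, define rays by $\boldsymbol u_{2j-1}=\boldsymbol z_j$ and $\boldsymbol u_{2j}=-\boldsymbol z_j$. We say that the index $i$ lies on *line* $\lceil i/2\rceil$. The random set

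$$H=\{i\in[N]:\langle\boldsymbol u_i,\boldsymbol v\rangle>0\}$$

almost surely has size $\lfloor N/2\rfloor$ or $\lceil N/2\rceil$, which is at most $m$. For $y\in\mathbb R^N$ let

$$\Phi(y)=2\,\mathbf E\Big[\min_\tau\sum_{i\in H}c_{\tau(i)}\big(y_i+\log\langle\boldsymbol u_i,\boldsymbol v\rangle\big)\Big]-\sum_{i=1}^Nx_iy_i,$$

where $\tau$ ranges over the bijections from $H$ to $\{1,\dots,|H|\}$. The function $\Phi$ is finite and concave. It is a rank-weighted analogue of the logarithmic functional that Oliker [10] used for Alexandrov's problem.

**Algorithm 1.** Realize $(x)$

> **Input:** An admissible list $x$
> **Output:** Points $\boldsymbol p_1,\dots,\boldsymbol p_n$ with $D_c(\boldsymbol p_i)=x_i$
>
> 1. Choose the vectors $\boldsymbol z_j$ as in Sect. 4.3 (in $\mathbb R^2$, for the angle or rank-weighted score) or Sect. 4.4 (in $\mathbb R^3$, for any score).
> 2. Take a maximizer $y$ of $\Phi$.
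> 3. Output $\boldsymbol p_i=e^{y_i}\boldsymbol u_i$ for $i\le N$, and $\boldsymbol p_n=\boldsymbol 0$ if $N=n-1$.

### 4.1 Choosing the Radii

For $S\subseteq[N]$ define

$$F(S)=2\,\mathbf E\big[C(|S\cap H|)\big]=\mathbf E\big[C(|S\cap H|)+C(|S\setminus H|)\big].$$

The two expressions agree by the symmetry $\boldsymbol v\mapsto-\boldsymbol v$. In particular, $F([N])=W(N)=x([N])$.

**Lemma 7.** *Suppose that $\boldsymbol u_1,\dots,\boldsymbol u_N$ are distinct and that*

$$x(S)>F(S)\qquad\text{for all }\emptyset\ne S\subsetneq[N]. \tag{6}$$

*Then $\Phi$ has a maximizer, and Algorithm 1 outputs $n$ distinct points with depths $x_1,\dots,x_n$.*

*Proof.* Since $F([N])=x([N])$, adding a constant to all $y_i$ does not change $\Phi$. So assume $\min_i y_i=0$, and put $S_t=\{i:y_i>t\}$. The bijection $\tau$ that sorts $H$ by decreasing $y_i$ satisfies

$$\sum_{i\in H}c_{\tau(i)}y_i=\int_0^{\max y}C(|S_t\cap H|)\,dt.$$

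The logarithmic terms are integrable. Hence there are constants $M$ and $\eta>0$ such that

$$\Phi(y)\le M+\int_0^{\max y}\big(F(S_t)-x(S_t)\big)\,dt\le M-\eta\max_i y_i,$$

where the last step uses (6). Thus $\Phi$ attains its maximum.

For any $y$, the points in step 3 are distinct, so their projections are almost surely distinct. The points indexed by $H$ occupy the top $|H|$ ranks. By the rearrangement inequality, the unique minimizing bijection is then $\tau(i)=\operatorname{rk}(\boldsymbol p_i)$. The minimum is Lipschitz in $y$, uniformly in $\boldsymbol v$, so dominated convergence gives

$$\frac{\partial\Phi}{\partial y_i}=2\,\mathbf E\big[\mathbf 1_{i\in H}\,c_{\operatorname{rk}(\boldsymbol p_i)}\big]-x_i=D_c(\boldsymbol p_i)-x_i.$$

The second equality holds because $\boldsymbol v\mapsto-\boldsymbol v$ preserves all scores and complements $H$. At a maximizer we obtain $D_c(\boldsymbol p_i)=x_i$ for $i\le N$.

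If $N=n-1$, the origin has rank $|H|+1\in\{m,n+1-m\}$. Its depth is $c_m=w_n=x_n$. □

### 4.2 Reduction to Critical Sets

It remains to find rays for which the prefix inequalities (5) imply all $2^N-2$ inequalities (6). In this subsection we assume that $\boldsymbol z_j\perp\boldsymbol z_{j+1}$ for all $j$.

Fix $S\subset[N]$ with $0<s=|S|<N$. Choose a nearest prefix, that is, an integer $k\in\{0,\dots,N\}$ minimizing $J=|S\,\triangle\,[k]|$. Write

$$[k]\setminus S=\{a_1>\dots>a_\alpha\},\qquad S\setminus[k]=\{b_1<\dots<b_\beta\}.$$

Then $J=\alpha+\beta$, $s-J=k-2\alpha$ and $s+J=k+2\beta$. For real $h\ge2$, call $S$ *$h$-sparse* if

$$a_i\le k+1-hi\quad(i\le\alpha)\qquad\text{and}\qquad b_i\ge k+hi\quad(i\le\beta).$$

**Lemma 8.** *The set $S$ is 2-sparse. If it is $h$-sparse, then $0\le k-h\alpha\le k+h\beta\le N$ and*

$$x(S)\ge\frac1hX(k-h\alpha)+\Big(1-\frac2h\Big)X(k)+\frac1hX(k+h\beta). \tag{7}$$

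*Proof.* Replacing $k$ by $b_i$ changes $|S\triangle[k]|$ by $b_i-k-2i$. Replacing it by $a_i-1$ changes this quantity by $k+1-a_i-2i$. Both changes are nonnegative, so $S$ is 2-sparse.

If $S$ is $h$-sparse, the range claim follows from $a_i\ge1$ and $b_i\le N$. Since $x$ is nondecreasing,

$$h\,x_{b_i}\ge X(k+hi)-X(k+h(i-1)),\qquad h\,x_{a_i}\le X(k-h(i-1))-X(k-hi).$$

Substituting into $x(S)=X(k)+\sum_i x_{b_i}-\sum_i x_{a_i}$ proves (7). □

Next we bound $F(S)$. Put

$$\Delta=\sum_{i\in S}\operatorname{sign}\langle\boldsymbol u_i,\boldsymbol v\rangle,\qquad g(t)=C\Big(\frac{s+t}2\Big)+C\Big(\frac{s-t}2\Big),$$

so that $F(S)=\mathbf E[g(|\Delta|)]$. The function $g$ is even and convex, and thus nondecreasing for $t\ge0$. Since $c_1<\dots<c_m$, we have $g(t-2)<g(t)$ for integers $t\ge2$ in its domain that have the parity of $s$. The domain contains $J$, and also $J+1$ if $k$ is odd, because $s\pm J$ lie in $[0,N]$ and have the parity of $k$.

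Let $V$ be the multiset consisting of all $\boldsymbol u_{b_i}$, all $-\boldsymbol u_{a_i}$, and also $\boldsymbol u_k$ if $k$ is odd. Opposite rays in $[k]$ cancel, so

$$\Delta=\sum_{\boldsymbol z\in V}\operatorname{sign}\langle\boldsymbol z,\boldsymbol v\rangle.$$

Let $\sigma$ be the probability that these signs are not all equal. By (1), every angle between two members of $V$ is at most $\pi\sigma$. Call $S$ *critical* if $k$ is odd, $J\ge1$ and $\sigma<1/2$. In that case write $k=2r-1$.

**Lemma 9.** *If $S$ is not critical, then $x(S)>F(S)$. If $S$ is critical, then*

$$F(S)\le(1-\sigma)\,g(J+1)+\sigma\,g(J-1), \tag{8}$$

*and the lines of the indices $a_\alpha,\dots,a_1,k,b_1,\dots,b_\beta$ differ pairwise by at least 2. In particular, a critical set is 4-sparse.*

*Proof.* By (7) with $h=2$ and by (5),

$$x(S)\ge\tfrac12W(s-J)+\tfrac12W(s+J)=g(J).$$

This inequality is strict unless $s-J=0$ and $s+J=N$. That exception requires $k$ to be even.

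*Case 1: $k$ is even.* Here $|\Delta|\le J$, so $F(S)\le g(J)$, and only the exceptional case $s=J=N/2\ge2$ remains. In that case the vectors $\boldsymbol u_i$, $i\in S$, are not all equal. Otherwise $S$ would contain one index from each line, including the perpendicular lines 1 and 2. So $|\Delta|\le J-2$ with positive probability, and $F(S)<g(J)$.

*Case 2: $k$ is odd.* The numbers $(s\pm J)/2$ lie halfway between integers, so

$$x(S)>g(J)=\tfrac12g(J+1)+\tfrac12g(J-1).$$

If $J=0$, then $F(S)=g(1)=g(0)<x(S)$. If $J\ge1$, then $|\Delta|\le J+1$, and $|\Delta|\le J-1$ whenever the signs are not all equal. This proves (8). It also gives $F(S)\le g(J)<x(S)$ when $\sigma\ge1/2$.

Finally, let $S$ be critical, so that all angles between members of $V$ are less than $\pi/2$. By 2-sparsity, the $a_i$ lie on lines below $r$ and the $b_i$ on lines above $r$. Two of the listed indices on the same line would therefore give opposite members of $V$. Two on consecutive lines would give perpendicular members. Both are impossible.

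Hence $b_i$ lies on a line numbered at least $r+2i$, and $a_i$ on a line numbered at most $r-2i$. This gives $b_i\ge k+4i$ and $a_i\le k+1-4i$. □

### 4.3 Angle Sums in the Plane

*Proof of Theorem 4.* By (2), (4) and Lemma 6, it suffices to realize in $\mathbb R^2$ every list $x$ that is admissible for the angle score. The realizing set is then non-collinear, because $x\ne w$.

Take $\boldsymbol z_j=(\cos j\theta,\sin j\theta)$. We first prove (6) for $\theta=\pi/2$. By Lemma 9 we may assume that $S$ is critical. With $L=n-s$, (8) and (3) give

$$F(S)\le g(J+1)=f(s)+\frac L4(J+1)^2.$$

Let $K$ take the values $k-4\alpha$, $k$, $k+4\beta$ with probabilities $\frac14,\frac12,\frac14$. These values are odd, lie in $[0,N]$, and are not all equal. So (7) with $h=4$, together with (5), gives $x(S)>\mathbf E[W(K)]$. Direct computation yields

$$\mathbf E[K]=s,\qquad \mathbf E[(K-s)^2]=J^2+2\alpha^2+2\beta^2,\qquad \mathbf E[(K-s)^3]=6(\beta-\alpha)J^2.$$

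By (4), $\mathbf E[W(K)]=\mathbf E[f(K)]+L/4$. Expanding by (3), we obtain

$$\mathbf E[W(K)]-g(J+1)=\tfrac12\Big[L\big(\alpha(\alpha-1)+\beta(\beta-1)\big)-(\beta-\alpha)J^2\Big]. \tag{9}$$

There are three cases.

- If $\beta\le\alpha$, then (9) is nonnegative.
- If $\beta>\alpha$ and $\beta\ge2$, then $L\ge k+4\beta-s=3\beta+\alpha\ge2J$. Hence
$$L\beta(\beta-1)\ge J\beta^2\ge J(\beta^2-\alpha^2)=(\beta-\alpha)J^2,$$
and (9) is again nonnegative.
- Otherwise $(\alpha,\beta)=(0,1)$ and $s=k+1$. Since $\boldsymbol u_{k+4}=-\boldsymbol u_k$, criticality excludes $b_1=k+4$. So $S$ is 5-sparse and $n\ge N\ge k+5$. By (7), (5), (4) and (3),
$$x(S)>\tfrac45W(k)+\tfrac15W(k+5)=f(s)+L-1+\frac{n-k}5\ge f(s)+L=g(2).$$

In every case $x(S)>g(J+1)\ge F(S)$, which proves (6) for $\theta=\pi/2$.

Each $F(S)$ is continuous in $\theta$, by dominated convergence. The finitely many strict inequalities (6) therefore persist for $\theta$ near $\pi/2$. Choose such a $\theta$ with $\theta/\pi$ irrational. The rays are then distinct, and Lemma 7 completes the proof. □

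**The Rank-Weighted Score:** Subtracting 1 from this score shifts all depths by 1, so we may take $c_j=j-1$ for $j\le m$. Then $C(j)=f(2j)/2$ with $f(t)=t(t-2)/4$, and $W(k)=f(k)+\frac14$ for odd $k$. The same computation turns (9) into $\frac12[\alpha(\alpha-1)+\beta(\beta-1)]\ge0$. The rest of the proof is unchanged, which establishes the last sentence of Theorem 5.

### 4.4 Arbitrary Scores in Three Dimensions

The planar argument used the polynomial form of the score. For a general score we instead spread the rays out, so that a set with small $\sigma$ must be very sparse.

Let $\varphi=(1+\sqrt5)/2$ and $R=(1-\cos2\pi\varphi)^{-1/2}$. Since $\cos 2\pi\varphi=-0.737\ldots$, we have $9/16<R^2<3/4$. Put

$$\boldsymbol z_j=\big(R\cos2\pi\varphi j,\ R\sin2\pi\varphi j,\ \sqrt{1-R^2}\big).$$

The choice of $R$ makes $\boldsymbol z_j\perp\boldsymbol z_{j+1}$. All the vectors $\pm\boldsymbol z_j$ are distinct.

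**Lemma 10.** *Let $i,l$ be integers with $1\le i\le l/2$. Take $i+1$ vectors of the form $\pm\boldsymbol z_j$, with distinct indices $j$ among $l+1$ consecutive integers. Then two of them make an angle greater than $\pi i/(2l)$.*

*Proof.* The angle between unit vectors is at least their distance. If two of the signs differ, the corresponding distance is at least $2\sqrt{1-R^2}>1>\pi/4$, which suffices. So assume that all signs agree.

For integers $j\ge1$ and $q$, put $\varepsilon=|q-j\varphi|$. Then

$$1\le|q^2-qj-j^2|\le\varepsilon(\varepsilon+\sqrt5\,j).$$

Since $\frac9{64}+\frac{3\sqrt5}8<1$, it follows that $\varepsilon\ge3/(8j)$. Our $i+1$ numbers $j\varphi$ are therefore pairwise at least $\delta=3/(8l)$ apart in $\mathbb R/\mathbb Z$.

Two of them are at least $i\delta$ apart. Otherwise, as $i\delta\le3/16$, they would all lie in an arc shorter than $1/2$, and the two extreme ones in that arc would be at least $i\delta$ apart after all. Using $\sin t\ge\frac89t$ on $[0,3\pi/16]$, the corresponding vectors are at distance at least

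$$2R\sin(\pi i\delta)>\frac32\cdot\frac89\cdot\frac{3\pi i}{8l}=\frac{\pi i}{2l}.\qquad\square$$

*Proof of Theorem 5.* By Lemmas 6, 7 and 9, it suffices to show that $x(S)>F(S)$ for these rays and every critical set $S$.

If $b_i$ lies on line $r+l$, then $l\ge2i$ by Lemma 9. Applying Lemma 10 to $\boldsymbol u_k,\boldsymbol u_{b_1},\dots,\boldsymbol u_{b_i}$ gives $\sigma>i/(2l)$. Hence $b_i\ge k+2l>k+i/\sigma$. In the same way, if $a_i$ lies on line $r-l$, then $\sigma>i/(2l)$ and $a_i\le k+1-2l<k+1-i/\sigma$.

Since $J\ge1$, we conclude that $\sigma>0$, that $S$ is $(1/\sigma)$-sparse, and that at least one of $k-\alpha/\sigma$ and $k+\beta/\sigma$ lies strictly between $0$ and $N$. So (7) and (5) give

$$\begin{aligned}
x(S)&>W(k)+\sigma\big[W(k+\beta/\sigma)-W(k)\big]-\sigma\big[W(k)-W(k-\alpha/\sigma)\big]\\
&=W(k)+\int_0^\beta C'\Big(r+\frac{t-\sigma}{2\sigma}\Big)dt-\int_0^\alpha C'\Big(r-1-\frac{t-\sigma}{2\sigma}\Big)dt.
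\end{aligned}$$

On the other hand,

$$g(J+1)=C(r+\beta)+C(r-1-\alpha),\qquad g(J-1)=C(r+\beta-1)+C(r-\alpha).$$

The function $C$ is linear between consecutive integers, and in particular $C(r-\sigma)+C(r-1+\sigma)=W(k)$. So (8) becomes

$$\begin{aligned}
F(S)&\le C(r+\beta-\sigma)+C(r-1-\alpha+\sigma)\\
&=W(k)+\int_0^\beta C'\big(r+(t-\sigma)\big)dt-\int_0^\alpha C'\big(r-1-(t-\sigma)\big)dt.
\end{aligned}$$

Compare the integrands in the two bounds. For $0<t<\sigma$, all four arguments of $C'$ lie in $(r-1,r)$, where $C'$ is constant. For $t>\sigma$ we have $(t-\sigma)/(2\sigma)\ge t-\sigma$, and $C'$ is nondecreasing. Thus the lower bound for $x(S)$ is at least the upper bound for $F(S)$, and $x(S)>F(S)$. □

**Discussion:** The rays of this subsection depend neither on $n$, nor on the score, nor on the list. Only the radii change. In the plane, the angle $\theta$ may depend on the list.

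## 5 Consequences for Outlier Detection

### 5.1 Calibration of MOA1

Theorem 4 gives MOA1 an absolute scale that does not depend on the data or on the dimension.

**Corollary 11.** *Let $n\ge3$, $d\ge2$ and $1\le k\le n$, and let $W$ be given by (4). Over all $n$-point sets in $\mathbb R^d$, the infimum and supremum of the $k$-th smallest MOA1 value are*

$$\frac{\pi}{\binom{n-1}2}\cdot\frac{W(k)}k\qquad\text{and}\qquad\frac{\pi}{\binom{n-1}2}\cdot\frac{W(n)-W(k-1)}{n-k+1}.$$

*Proof.* Every sorted list of angle sums satisfies

$$kx_k\ge X(k)\ge W(k),\qquad (n-k+1)x_k\le X(n)-X(k-1)\le W(n)-W(k-1).$$

For sharpness, replace the first $k$ entries of $w$, or its last $n-k+1$ entries, by their average. The resulting list is nondecreasing and attains the respective bound. Its partial sums are at least those of $w$, and its total is the same. Mixing it with an arbitrarily small amount of the constant list of that total gives an admissible list, which Theorem 4 realizes. □

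If $n\to\infty$ and $k/n\to\gamma\in(0,1)$, the two bounds tend to

$$\frac\pi6\gamma(3-\gamma)\qquad\text{and}\qquad\frac\pi6(2+2\gamma-\gamma^2).$$

For example, the median MOA1 value lies asymptotically between $37.5^\circ$ and $82.5^\circ$, and neither bound can be improved.

### 5.2 Comparison with L1D, MOA2 and VOA

Recall from [11, Lemma 3] that L1-depth satisfies

$$(1-L1D(\boldsymbol p))^2=\frac1{n-1}+\frac2{(n-1)^2}\sum_{\{\boldsymbol a,\boldsymbol b\}}\cos\Theta_{apb}.$$

**Corollary 12.** *For any $n\ge3$ distinct points in any Euclidean space, there are $n$ distinct points in the plane with the same MOA1 values. For $n\ge4$ and for each of L1D, MOA2 and VOA, there is a list of values that occurs in $\mathbb R^{n-1}$ but not in $\mathbb R^{n-2}$.*

*Proof.* The first statement follows from Theorem 4. For the second, we show that each of the three lists of a regular simplex forces all triangles to be equilateral. Since $n$ equidistant points are affinely independent, this suffices.

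For L1D, the sum $\sum_{\boldsymbol p}(1-L1D(\boldsymbol p))^2$ is an increasing affine function of the sum of the cosines of all angles of all triangles. The three cosines of a possibly degenerate triangle sum to at most $3/2$, with equality only if it is equilateral.

For MOA2, the three squared angles of a triangle sum to at least $\pi^2/3$, with the same equality case.

For VOA, the list of the simplex is zero. If all VOA values vanish, then all angles at $\boldsymbol p$ equal one number $\theta_p$, and $\theta_p+\theta_a+\theta_b=\pi$ for every triple. As $n\ge4$, comparing triples that share two points gives $\theta_p=\pi/3$ for all $\boldsymbol p$. □

## 6 Conclusions

We have determined exactly which lists of MOA1 values are produced by $n$ distinct points. The answer is a majorization condition that extends the angle sum of a triangle, and every possible list already occurs in the plane. Thus the MOA1 values of a non-collinear data set impose no restriction on its dimension beyond $d\ge2$. The values of L1D, MOA2 and VOA can force the largest possible dimension, even though these measures often rank real data alike.

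The same characterization holds for the integrated rank-weighted depth when $d\ge2$, and for all symmetric, strictly unimodal scores when $d\ge3$. We do not know whether the plane suffices for every such score.
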